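# A short proof of convergence of the ε-perturbation in topology optimization of flow networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In topology optimization of Hagen–Poiseuille flow networks, the lower bound zero on the pipe areas is replaced in computations by a small number ε. Klarbring, Petersson, Torstenfelt and Karlsson proved that, as ε tends to zero, globally optimal designs accumulate at global optima of the unperturbed problem. We give a short, self-contained proof of their theorem, with arbitrary volume forces, prescribed pressures and inflows, upper area bounds and volume exponent σ > 0. A competing design is shrunk slightly and its thin pipes are widened to ε. The loss of performance is bounded by one use of the convexity of the square function.

When the upper bounds are positive and the optimal value is finite, the same argument shows that the error in this value is O(ε^σ). Two small examples show that this order is sharp and that some optimal designs cannot be reached by the perturbation.

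## 1. Introduction

Ground structure methods find the layout of a truss or a pipe network by letting the cross-section areas of unwanted members vanish. The state equations may then become singular, so the areas are usually kept above a small bound ε. This raises the question of whether the computed designs approximate solutions of the intended problem.

For minimum compliance trusses the answer is affirmative, see Achtziger [1], and Patriksson and Petersson [7] treat structures with unilateral constraints and stochastic loads. Nishioka and Kanno [6, Theorem 9] give a very short argument for a stiffness matrix that is affine in the design: the optimal value is convex in ε, and hence continuous. That argument needs a convex design problem. The flow network problem is in general not convex, even under an ordinary volume constraint.

The theorem for flow networks is Proposition 6 of Klarbring, Petersson, Torstenfelt and Karlsson [5], and theirs is the only proof of the full statement that we know. It introduces a second variational principle, in the flows, and identifies it with the pressure principle through the Karush–Kuhn–Tucker conditions. It then changes design variables, projects a competing design onto the perturbed feasible set, and controls the projection by Daniel's stability theorem for quadratic programs [3].

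Our purpose is to prove the same theorem directly from the definition of the objective function. The flow principle, multipliers, change of variables and projection are all dispensed with, and no state problem is solved. The reason this is possible is that widening a pipe never increases the objective. It therefore suffices to estimate the effect of shrinking all pipes by a common factor, which Proposition 1 does.

Several ingredients are familiar. The passage to the limit at a fixed pressure vector is the lower semi-continuity step of [5]. Comparison with a nearby feasible design is the usual pattern of epi-convergence [8, Chapter 7], and shrinking a competitor to make room in a constraint is a standard device. When only inflows drive the network, the objective obeys an exact scaling law. This underlies the self-similarity noted in [5], and it appears for power-law fluids in [2]. Proposition 1 is a substitute for that law which remains valid with volume forces and arbitrary prescribed pressures.

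Section 2 recalls the state problem. Section 3 defines the optimization problem and gives the scaling inequality. The theorem and the error estimate are proved in Section 4. Section 5 contains the examples and Section 6 some open questions.

## 2. State problem

### 2.1. Basic equations

We use the model of [5]. The network has $n$ nodes and $m$ pipes. Pipe $k$ has length $\ell_k>0$ and area $x_k\ge0$, and a force $f_k$ per unit volume acts along it. For nodal pressures $p\in\mathbb R^n$, the flow in the pipe is $q_k=D_k(x_k)g_k(p)$, where

$$
D_k(x_k)=\frac{x_k^2}{8\pi\mu\ell_k},\qquad g_k(p)=\gamma_k^\top p+f_k\ell_k .
$$

Here $\mu>0$ is the viscosity, and $\gamma_k^\top p$ is the pressure at the start of the pipe minus that at its end. Half the dissipation is

$$
E(p,x)=\frac12\sum_{k=1}^m D_k(x_k)\,g_k(p)^2 . \tag{1}
$$

### 2.2. Boundary conditions

The nodes are split into a set $\alpha$, where the inflows $\overline Q_\alpha$ are given, and a set $\beta$, where the pressures $\bar p_\beta$ are given. Put

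$$
\mathscr P=\{p\mid p_\beta=\bar p_\beta\},\qquad J(p,x)=\overline Q_\alpha^\top p_\alpha-E(p,x).
$$

The state problem asks for $p\in\mathscr P$ with $\big(\sum_k q_k\gamma_k\big)_\alpha=\overline Q_\alpha$. Its solutions are the maximizers over $\mathscr P$ of the concave quadratic function $J(\cdot,x)$, which is the negative of the potential in [5].

We write $p^0$ for the element of $\mathscr P$ with $p^0_\alpha=0$.

## 3. Optimization problem

The objective function and the generalized volume are

$$
\varphi(x)=\sup_{p\in\mathscr P}J(p,x)\in(-\infty,+\infty],\qquad v(x)=\sum_{k=1}^m\ell_kx_k^\sigma , \tag{2}
$$

where $\sigma>0$. Given $V>0$ and upper bounds $\bar x\ge0$, we consider for $\varepsilon\ge0$ the problem

$$
(\mathscr P)_\varepsilon\qquad \min_x\ \varphi(x)\quad\text{subject to}\quad v(x)\le V,\quad \varepsilon\mathbf 1\le x\le\bar x .
$$

Here $\mathbf 1$ is the vector of ones and inequalities hold componentwise. The set of global solutions is denoted by $\Omega^*(\varepsilon)$. The topology optimization problem is $(\mathscr P)_0$.

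Since $E(p,x)$ is non-decreasing in each area,

$$
0\le x\le z\quad\Longrightarrow\quad\varphi(z)\le\varphi(x). \tag{3}
$$

The only other property of $\varphi$ that we need is the following.

**Proposition 1.** *For $x\ge0$ and $0<t\le1$,*

$$
t^2\varphi(\sqrt t\,x)\le\varphi(x)+4(1-t)E(p^0,x). \tag{4}
$$

**Proof.** Let $p\in\mathscr P$ and put $p'=t^2p+(1-t^2)p^0$. Then $p'\in\mathscr P$ and $p'_\alpha=t^2p_\alpha$. As $g_k$ is affine,

$$
g_k(p')=t\,\big[t\,g_k(p)\big]+(1-t)\,\big[(1+t)\,g_k(p^0)\big].
$$

Convexity of the square and $(1+t)^2\le4$ give $g_k(p')^2\le t^3g_k(p)^2+4(1-t)g_k(p^0)^2$. Inserting this in (1) and using $tE(p,x)=E(p,\sqrt t\,x)$, we obtain

$$
\varphi(x)\ge J(p',x)\ge t^2J(p,\sqrt t\,x)-4(1-t)E(p^0,x).
$$

Take the supremum over $p$. □

## 4. ε-Perturbation

### 4.1. Convergence of optimal designs

The next statement is Proposition 6 of [5]. The standing assumptions made there, that the network is connected and that $\beta\ne\emptyset$, are not needed for it.

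**Proposition 2.** *Let $x^*(\varepsilon)\in\Omega^*(\varepsilon)$ for a sequence of values $\varepsilon\to0$. Then the designs $x^*(\varepsilon)$ have a convergent subsequence, and the limit of every convergent subsequence belongs to $\Omega^*(0)$. Consequently*

$$
\limsup_{\varepsilon\to0}\Omega^*(\varepsilon)\subset\Omega^*(0).
$$

**Proof.** All $x^*(\varepsilon)$ lie in the feasible set of $(\mathscr P)_0$, which is compact. So convergent subsequences exist and their limits are feasible. Pass to any such subsequence, with limit $x^*$, and let $x$ be any feasible design of $(\mathscr P)_0$.

Put $L=\sum_k\ell_k$. For $\varepsilon$ so small that $\varepsilon^\sigma L<V$, define

$$
t=\Big(1-\frac{\varepsilon^\sigma L}{V}\Big)^{2/\sigma},\qquad z_k=\max\{\sqrt t\,x_k,\ \varepsilon\}. \tag{5}
$$

The design $z$ is feasible in $(\mathscr P)_\varepsilon$. Indeed, $\varepsilon\mathbf 1\le z\le\bar x$, because $x\le\bar x$ and $\varepsilon\mathbf 1\le x^*(\varepsilon)\le\bar x$, and

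$$
v(z)\le t^{\sigma/2}v(x)+\varepsilon^\sigma L\le V .
$$

For every $p\in\mathscr P$, we apply in turn (2), the optimality of $x^*(\varepsilon)$, (3) and (4):

$$
J(p,x^*(\varepsilon))\le\varphi(x^*(\varepsilon))\le\varphi(z)\le\varphi(\sqrt t\,x)\le\frac{\varphi(x)+4(1-t)E(p^0,x)}{t^2}. \tag{6}
$$

Let $\varepsilon\to0$. Then $t\to1$, and continuity of $J(p,\cdot)$ gives $J(p,x^*)\le\varphi(x)$. The supremum over $p$ yields $\varphi(x^*)\le\varphi(x)$, so $x^*\in\Omega^*(0)$.

The final inclusion follows because the upper set limit consists, by definition, of all such limits $x^*$. □

This completes the proof of the theorem. The rest of the paper consists of supplements to it.

**Remark 1.** The function $\varphi$ is lower semi-continuous, being a supremum of continuous functions. By compactness, $\Omega^*(\varepsilon)$ is therefore non-empty whenever $(\mathscr P)_\varepsilon$ has a feasible point. This is so for $\varepsilon=0$ and, if $\bar x>0$, for all small $\varepsilon>0$.

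**Remark 2.** Suppose that $\bar x>0$, that the network is connected and that $\beta\neq\emptyset$. Then the limit design has a finite objective value and a solvable state problem, as is also found in [5].

To see this, take $\delta>0$ so small that $\delta\mathbf 1$ is feasible in $(\mathscr P)_0$. If $u_\beta=0$ and $\gamma_k^\top u=0$ for all $k$, then $u=0$ by connectedness. So the quadratic part of $E(\cdot,\delta\mathbf 1)$ is positive definite in $p_\alpha$, and $\varphi(x^*)\le\varphi(\delta\mathbf 1)<\infty$. Thus $J(\cdot,x^*)$ is a quadratic function bounded above on the affine space $\mathscr P$. Such a function attains its supremum.

### 4.2. Error in the optimal value

Let $\varphi^*(\varepsilon)$ denote the optimal value of $(\mathscr P)_\varepsilon$.

**Proposition 3.** *If $\bar x>0$ and $\varphi^*(0)<\infty$, there is a constant $C$ such that, for all small $\varepsilon>0$,*

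$$
0\le\varphi^*(\varepsilon)-\varphi^*(0)\le C\varepsilon^\sigma .
$$

**Proof.** The left inequality holds because the feasible set of $(\mathscr P)_\varepsilon$ is contained in that of $(\mathscr P)_0$. By Remark 1 we may use (6) with a fixed $x\in\Omega^*(0)$. This gives

$$
\varphi^*(\varepsilon)-\varphi^*(0)\le\frac{1-t}{t^2}\Big((1+t)\,\varphi^*(0)+4E(p^0,x)\Big),
$$

and $1-t=O(\varepsilon^\sigma)$ by (5). □

## 5. Examples

Both examples consist of two pipes in series, without volume forces and with the pressure prescribed at all three nodes. We take $V=1$, $\bar x=(1,1)$ and units in which $16\pi\mu=1$. If $\Delta_k$ is the prescribed pressure drop along pipe $k$, then

$$
\varphi(x)=-\frac{\Delta_1^2}{\ell_1}x_1^2-\frac{\Delta_2^2}{\ell_2}x_2^2 .
$$

### 5.1. Sharpness of the error estimate

Let $\ell_1=\ell_2=1$, $\Delta_1=1$ and $\Delta_2=0$, with any $\sigma>0$. Then $\varphi(x)=-x_1^2$. For $2\varepsilon^\sigma\le1$ the optimum is $x_1=(1-\varepsilon^\sigma)^{1/\sigma}$, $x_2=\varepsilon$. Hence

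$$
\varphi^*(\varepsilon)-\varphi^*(0)=1-(1-\varepsilon^\sigma)^{2/\sigma}=\frac2\sigma\,\varepsilon^\sigma+o(\varepsilon^\sigma),
$$

and the exponent in Proposition 3 cannot be raised.

### 5.2. An optimum that is not a limit

Footnote 4 of [5] leaves open whether every solution of $(\mathscr P)_0$ can be approached by solutions of $(\mathscr P)_\varepsilon$. In general it cannot.

Let $\sigma=1$, $(\ell_1,\ell_2)=(1,4)$ and $(\Delta_1,\Delta_2)=(1,8)$. In terms of the pipe volumes $w_1=x_1$ and $w_2=4x_2$, the problem is to maximize $w_1^2+w_2^2$ over

$$
w_1\ge\varepsilon,\qquad w_2\ge4\varepsilon,\qquad w_1+w_2\le1 .
$$

For $0\le\varepsilon<1/5$ this set is a triangle, and a strictly convex function attains its maximum there only at vertices. The vertex $(\varepsilon,4\varepsilon)$ is worse than $(\varepsilon,1-\varepsilon)$. The value at $(\varepsilon,1-\varepsilon)$ minus the value at the remaining vertex $(1-4\varepsilon,4\varepsilon)$ is $6\varepsilon(1-5\varepsilon)$. In the original variables, therefore,

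$$
\Omega^*(0)=\Big\{(1,0),\ \big(0,\tfrac14\big)\Big\},\qquad
\Omega^*(\varepsilon)=\Big\{\big(\varepsilon,\tfrac{1-\varepsilon}{4}\big)\Big\}\quad\text{for }0<\varepsilon<\tfrac15 .
$$

The optimal design $(1,0)$ is not a limit of perturbed optima. So the inclusion in Proposition 2 can be strict, and $\Omega^*$ need not be lower semi-continuous at $0$.

## 6. Further work

Two questions are not addressed here. (i) Proposition 2 concerns global optima, whereas local algorithms can only be expected to find stationary points. Convergence of such points is studied for structures by Evgrafov and Patriksson [4], and an equally short treatment for flow networks would be useful. (ii) Section 5.2 shows that the perturbation selects among the optimal topologies. It would be of interest to characterize the selected ones for a general network.

## References

[1] W. Achtziger, Multiple-load truss topology and sizing optimization: some properties of minimax compliance, J. Optim. Theory Appl. 98 (1998) 255–280.

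[2] A. Alkhaled, J. Haskovec, K. Nik, Optimal transportation networks with non-Newtonian flows, arXiv:2612.24244, 2026.

[3] J.W. Daniel, Stability of the solution of definite quadratic programs, Math. Program. 5 (1973) 41–53.

[4] A. Evgrafov, M. Patriksson, On the convergence of stationary sequences in topology optimization, Int. J. Numer. Methods Engrg. 64 (2005) 17–44.

[5] A. Klarbring, J. Petersson, B. Torstenfelt, M. Karlsson, Topology optimization of flow networks, Comput. Methods Appl. Mech. Engrg. 192 (2003) 3909–3932.

[6] A. Nishioka, Y. Kanno, Variational analysis of unbounded and discontinuous generalized eigenvalue functions with application to topology optimization, arXiv:2405.04805, 2024.

[7] M. Patriksson, J. Petersson, Existence and continuity of optimal solutions to some structural topology optimization problems including unilateral constraints and stochastic loads, Z. Angew. Math. Mech. 82 (2002) 435–459.

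[8] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.
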